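# Lower bounds for finite-level approximations of quantum processes and near-optimality of the quantum Karhunen-Loeve expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with approximating a quantum process with canonical commutation relations (CCRs) by processes which can be recovered from a $d$-level quantum memory and an unlimited classical record. The mean square error is integrated over a bounded time interval and maximised over Weyl displacements of a given state with finite second moments. We bound it from below in terms of $d$ and the eigenfrequencies of the two-point commutator kernel. Among approximations which also satisfy CCRs, with any kernel, the bound is attained by truncating the quantum Karhunen-Loeve expansion of Vladimirov, Petersen and James, up to fractions of the error and of $\ln d$ which vanish as $d\to\infty$. For arbitrary approximations, the same bound holds after division by $1.09$. This follows from a multimode inequality between the von Neumann entropy and the symmetric logarithmic derivative Fisher information. In the CCR class, we obtain a frequency-domain formula for the optimal error rate of stationary processes with integrable covariance kernels. For open quantum harmonic oscillators whose weighted noise has a nonzero commutator, the asymptotic error as $d\to\infty$ is found exactly in the CCR class and within $4\%$ in general.

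*AMS Subject Classification:* 81S22, 81S25, 81S05, 81P45, 94A17, 94A34, 47B35.

## 1. Introduction

Linear quantum stochastic systems, such as open quantum harmonic oscillators (OQHOs) driven by bosonic fields, are described by variables which do not commute with their own past values. Unlike a classical trajectory, the history of such variables cannot be copied to a classical record. This raises the question of how much quantum storage it requires, and in which coordinates.

For classical Gaussian processes, the answer comes from the Karhunen-Loeve expansion. Its eigenvalues determine Kolmogorov's $\varepsilon$-entropy [4] and, when they vary regularly, the sharp asymptotics of functional quantisation [5]. Vladimirov, Petersen and James [1] (see also [2, 3]) constructed a quantum Karhunen-Loeve (QKL) expansion for processes with canonical commutation relations (CCRs). Its basis comes from the commutator kernel, and its coefficients are position-momentum pairs. They use it to compute quadratic-exponential functionals, and its optimality as a representation is not considered there. The expansion generally involves infinitely many modes, each with infinitely many levels. Another basis, or a nonlinear encoding which mixes the modes, could conceivably be much more economical.

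Lossy compression of quantum sources has been studied in [6, 7, 8]. For memoryless finite-dimensional sources with free classical communication, the optimal rate is a regularised entanglement of formation [8]. For Gaussian sources with quadratic distortion, a coherent information bound is given in [9]. The relation between entropy and quadratic correlations of canonical variables goes back to Giedke et al. [10]; see also the one-mode logarithmic Sobolev inequalities of [11] and the recent work on Gaussian optimality and entanglement cost by Adesso [12] and Gao and Adesso [13]. Gaussian optimality concerns canonical variables on both sides of a bipartite system, so it does not cover estimators which are arbitrary matrices. Quantum isoperimetric inequalities [14], which are related to entropy power and photon-number inequalities [15], do not cover them either. They involve the Kubo-Mori Fisher information, which is infinite for states of finite rank.

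Our aim is to determine how far the QKL expansion can be improved by any scheme with a $d$-level quantum memory and free classical data. The criterion is the mean square error over $[0,T]$, maximised over Weyl displacements of a state with finite second moments. We associate an explicit function $\Delta_T$ with the eigenfrequencies of the commutator kernel and prove three statements.

- Every $d$-level approximation has error at least $\Delta_T(\ln d)/1.09$.
- If the approximation itself satisfies CCRs, with any kernel, the error is at least $\Delta_T(\ln d)$.
- A truncated QKL expansion achieves the error $(1+O(R^{-1/4}))\Delta_T(R)$ with $\ln d=R+O(R^{3/4})$, as $R\to\infty$, with absolute constants.

The first bound rests on a new entropy inequality. Its proof uses weak measurements and is inspired by classical arguments which observe a random vector in Gaussian noise [16, 17]. The second uses a Gaussian optimality statement of the kind treated in [12, 13]. We claim no priority for that statement and prove it for completeness. The third adapts continuous-variable teleportation [18]. We do not know whether the factor $1.09$ can be replaced with $1$.

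The material is arranged as follows. Section 2 describes the processes and their approximations. Section 3 defines $\Delta_T$ through an entropy allocation problem. Section 4 proves the entropy inequalities, and Section 5 converts them into lower bounds. Section 6 constructs the QKL approximation. Section 7 computes the infinite-horizon error rate for stationary processes. Section 8 applies the results to OQHOs, and Section 9 concludes. Appendix A contains the Gaussian optimality statement used in Section 4.

## 2. Quantum Processes and Approximations Being Considered

As in [1], let $X$ be a vector of $n$ time-varying self-adjoint operators on a separable Hilbert space $\mathfrak H$, with $[X(s),X(t)^{\rm T}]=2i\Lambda(s,t)$ for a continuous real kernel $\Lambda$. Fix $T>0$, and let $\mathcal L\neq0$ be the skew self-adjoint integral operator with this kernel on $\mathcal H:=L^2([0,T],\mathbb R^n)$. The CCRs are understood in the Weyl form. That is, the variables $X(f):=\int_0^Tf(t)^{\rm T}X(t)\,dt$ are self-adjoint, satisfy $X(tf)=tX(f)$ for real $t$, and
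$$e^{iX(f+f')}=e^{i\langle f,\mathcal Lf'\rangle}e^{iX(f)}e^{iX(f')},\qquad f,f'\in\mathcal H.\tag{2.1}$$
We also fix a density operator $\rho$, not necessarily Gaussian, whose expectation satisfies
$$\int_0^T\mathbf E(X(t)^{\rm T}X(t))\,dt<\infty.\tag{2.2}$$

Let $\omega_1\ge\omega_2\ge\dots>0$ be the finite or infinite sequence of eigenfrequencies of $\mathcal L$. There are orthonormal $e_j\in\mathcal H$ with $\mathcal Le_{2k}=\omega_ke_{2k-1}$ and $\mathcal Le_{2k-1}=-\omega_ke_{2k}$. The QKL expansion [1, Sec. 4] is
$$X(t)=X_0(t)+\sum_k\sqrt{2\omega_k}\,\big(e_{2k-1}(t)\zeta_{2k-1}+e_{2k}(t)\zeta_{2k}\big),\tag{2.3}$$
where the pairs $(\zeta_{2k-1},\zeta_{2k})$ commute for different $k$, and $[\zeta_{2k-1},\zeta_{2k}]=i$. The term $X_0$ is the component in $\ker\mathcal L$, which we allow to be nontrivial. Since $\zeta_{2k-1}^2+\zeta_{2k}^2\ge1$, condition (2.2) gives $\operatorname{Tr}|\mathcal L|=2\sum_k\omega_k<\infty$.

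An *approximation* of $X$ consists of an isometry $V:\mathfrak H\to\mathfrak K$ and self-adjoint operators $Y(f)$ on $\mathfrak K$, indexed by $f\in\mathcal H$. Let $\mathcal Y$ be the von Neumann algebra they generate. The approximation is called *$d$-level* if there are a commutative unital $C^*$-algebra $\mathcal C$ and unital completely positive maps
$$\mathcal D:\mathcal Y\to\mathcal C\otimes\mathbb C^{d\times d},\qquad \mathcal E:\mathcal C\otimes\mathbb C^{d\times d}\to\mathcal B(\mathfrak H)$$
such that
$$V^\dagger BV=\mathcal E(\mathcal D(B)),\qquad B\in\mathcal Y.\tag{2.4}$$
Here, $\mathcal E$ and $\mathcal D$ are the encoder and decoder in the Heisenberg picture, and $\mathcal C$ describes the classical record. For example, the $Y(f)$ can be any Hermitian $(d\times d)$-matrix functions of a measurement outcome. Causality is not required. The approximation is called *canonical* if $Y$ satisfies the Weyl CCRs above with some antisymmetric bilinear form in place of $\langle f,\mathcal Lf'\rangle$.

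The error in a state $\sigma$ is measured by the noise operators [19, 20]:
$$\operatorname{err}(\sigma):=\sup\sum_j\big\|(Y(f_j)V-VX(f_j))\sqrt\sigma\big\|_{\rm HS}^2.\tag{2.5}$$
The supremum is over finite orthonormal systems in $\mathcal H$, and an undefined term is set to $+\infty$. If $Y(f)=\int_0^Tf^{\rm T}Y\,dt$, then (2.5) is the integral of the mean square of $Y(t)-X(t)$. We use the worst case over the displaced states:
$$\varepsilon(Y):=\sup_{f\in\mathcal H}\operatorname{err}(\rho_f),\qquad \rho_f:=e^{iX(f)}\rho\,e^{-iX(f)}.$$
The state $\rho_f$ shifts the mean of $X$ by $-2\mathcal Lf$ and preserves its central moments, so only the mean is uncertain. Let $\varepsilon_d(T)$ be the infimum of $\varepsilon(Y)$ over all $d$-level approximations, and let $\varepsilon_d^{\rm c}(T)\ge\varepsilon_d(T)$ be the infimum over the canonical ones.

## 3. Entropy Allocation over the Commutator Kernel Eigenbasis

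The thermal state of one mode with mean number of quanta $\bar n=(1/\tau-1)/2$, where $0<\tau\le1$, has entropy $g(\tau):=(\bar n+1)\ln(\bar n+1)-\bar n\ln\bar n$. Put
$$\gamma(\tau):=-g'(\tau)=\frac{\operatorname{artanh}\tau}{\tau^2}=\sum_{j\ge0}\frac{\tau^{2j-1}}{2j+1},$$
$$h(\tau):=(1-\tau^2)\gamma(\tau)=\frac1\tau-\sum_{j\ge1}\frac{2\tau^{2j-1}}{4j^2-1}.$$
The series show that $g''$ and $h''$ decrease strictly from $+\infty$ to $-\infty$. Also, $g(1)=h(1)=0$. Hence the convex envelope of either function follows its graph up to the point where the tangent passes through $(1,0)$, and then follows that tangent.

The envelope of $g$, extended by zero, is
$$s(\tau):=\begin{cases}g(\tau),&0<\tau\le\tau_*,\\ w_*\max(1-\tau,0),&\tau\ge\tau_*,\end{cases}$$
where $g(\tau_*)=(1-\tau_*)\gamma(\tau_*)$ and $w_*:=\gamma(\tau_*)$. Numerically,
$$\tau_*\approx0.6274,\qquad w_*\approx1.8727,\qquad g(\tau_*)\approx0.6979.\tag{3.1}$$
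Let $h_-$ be the envelope of $h$, and define
$$\gamma_-(\tau):=\frac{h_-(\tau)}{1-\tau^2},\qquad s_-(\tau):=\int_{\min(\tau,1)}^1\gamma_-(u)\,du.$$

**Lemma 3.1.** *The functions $h_-$ and $s_-$ are convex and nonincreasing, and*
$$s_-(\tau)\ge s(1.09\,\tau),\qquad\tau>0.\tag{3.2}$$

*Proof.* The tangency point $\tau_1$ for $h$ minimises the strictly convex function $h(\tau)/(1-\tau)=(1+\tau)\gamma(\tau)$. Let $b$ be the minimum. The values at $0.69$, $0.70$, $0.71$ are $3.0100$, $3.0090$, $3.0095$ to four decimals, so convexity gives $\tau_1>2/3$ and $b>3$.

We have $\gamma_-=\gamma$ on $(0,\tau_1]$ and $\gamma_-(\tau)=b/(1+\tau)$ on $[\tau_1,1)$. Thus $\gamma_-$ is decreasing and at least $3/(1+\tau)$, and $s_-$ is convex. The function $h_-$ is nonincreasing because it is convex, nonnegative and zero at $1$.

The difference $g(\tau)-s_-(\tau)=\int_\tau^1(\gamma-\gamma_-)$ is nonincreasing and is constant on $(0,\tau_1]$. Therefore,
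$$0\le g(\tau)-s_-(\tau)\le g(2/3)-3\ln(6/5)<0.079<\ln1.09.\tag{3.3}$$
If $1.09\tau\le1$, then $\gamma(u)\ge1/u$ gives $s(1.09\tau)\le g(1.09\tau)\le g(\tau)-\ln1.09$, which proves (3.2). Otherwise, its right-hand side vanishes. ∎

For an entropy budget $R\ge0$, define
$$\Delta_T(R):=\inf\Big\{2\sum_k\omega_k\tau_k:\ 0<\tau_k\le1,\ \sum_ks(\tau_k)\le R\Big\}.\tag{3.4}$$
Let $\Delta_T^-$ be the same quantity with $s_-$ in place of $s$. Replacing $\tau_k$ with $\min(1.09\tau_k,1)$ and using (3.2) shows that $\Delta_T\le1.09\,\Delta_T^-$. We will also need
$$\varphi(w):=\inf_{0<\tau\le1}(s(\tau)+w\tau)=\int_0^1\min(w,|s'(\tau)|)\,d\tau,\qquad w\ge0.\tag{3.5}$$
This function is concave, increasing and $1$-Lipschitz, with $\varphi(0)=0$ and $\varphi(w)/w\to0$ as $w\to\infty$.

**Lemma 3.2.** *For any $R\ge0$,*
$$\Delta_T(R)=\sup_{\theta>0}\frac{G_T(\theta)-R}{\theta},\qquad G_T(\theta):=\sum_k\varphi(2\theta\omega_k)=\frac12\operatorname{Tr}\varphi(2\theta|\mathcal L|).\tag{3.6}$$
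*The infimum in (3.4) is achieved at a nondecreasing sequence with finitely many $\tau_k<1$, at most one of which lies in $(\tau_*,1)$.*

*Proof.* Any admissible sequence satisfies
$$R+2\theta\sum_k\omega_k\tau_k\ge\sum_k(s(\tau_k)+2\theta\omega_k\tau_k)\ge G_T(\theta).$$
Both inequalities are equalities if $\sum_ks(\tau_k)=R$ and each $\tau_k$ minimises its term. The minimiser is $1$ if $2\theta\omega_k<w_*$, and it is the root of $\gamma(\tau)=2\theta\omega_k$ in $(0,\tau_*)$ if $2\theta\omega_k>w_*$. In the case of a tie, it is any point of $[\tau_*,1]$.

As $\theta$ increases, $\sum_ks(\tau_k)$ grows from $0$ to $\infty$, continuously except at ties. The jumps are filled by moving the tied $\tau_k$ from $1$ to $\tau_*$ one at a time. Hence every $R$ is reached. ∎

The optimal allocation thus has a threshold. Apart from at most one mode, each mode receives either nothing or at least $g(\tau_*)$ nats, which is slightly more than one qubit.

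## 4. Entropy Inequalities for Estimation of Position-Momentum Pairs

Let $\mathfrak F_N$ be the Fock space of $N$ modes with canonical variables $\zeta_1,\dots,\zeta_{2N}$, and put $a_k:=(\zeta_{2k-1}+i\zeta_{2k})/\sqrt2$. Let $\Pi_m$ project onto the subspace with at most $m$ quanta. For a unit vector $\psi\in\mathfrak F_N\otimes\mathfrak G$ and self-adjoint estimators $y_j$ on a Hilbert space $\mathfrak G$, consider the errors
$$E_k:=\sum_{j=2k-1}^{2k}\|(\zeta_j-y_j)\psi\|^2.\tag{4.1}$$
We write $\mathbf H(\sigma)$ for the von Neumann entropy, and $\mathbf H(\psi)$ for that of the reduced state of $\psi$.

For a state $\sigma$ on $\mathfrak F_N$ with eigenvalues $p_\alpha$ and eigenbasis $|\alpha\rangle$, put
$$F_k(\sigma):=\sum_{\alpha,\alpha'}\frac{(p_\alpha-p_{\alpha'})^2}{p_\alpha+p_{\alpha'}}\,|\langle\alpha|a_k|\alpha'\rangle|^2,\tag{4.2}$$
with $0/0:=0$. This is a quarter of the sum of the symmetric logarithmic derivative Fisher informations for the two displacements of the $k$th mode. Below, $\eta(x):=-x\ln x$, and $D(p,q):=(\ln p-\ln q)/(p-q)$, with $D(p,p):=1/p$.

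**Theorem 4.1.** *Suppose a state $\sigma$ on $\mathfrak F_N$ is supported in the range of some $\Pi_m$. Then*
$$\mathbf H(\sigma)\ge\sum_{k=1}^Ns_-(F_k(\sigma)).\tag{4.3}$$
*Furthermore, if $\sigma$ is the reduced state of $\psi\in\mathfrak F_N\otimes\mathbb C^d$, then $\mathbf H(\psi)\ge\sum_ks_-(E_k)$ for any Hermitian matrices $y_j$.*

*Proof.* Identify $\psi$ with an operator $M:\mathbb C^d\to\mathfrak F_N$, so that $\sigma=MM^\dagger$. All norms and inner products in this proof are Hilbert-Schmidt. Combining the two estimators for the $k$th mode into one complex matrix $y$ gives
$$E_k=\|a_kM-My\|^2+\|a_k^\dagger M-My^\dagger\|^2.\tag{4.4}$$
In Schmidt bases, write $p:=p_\alpha$, $q:=p_{\alpha'}$ and $x:=\langle\alpha|a_k|\alpha'\rangle$. The pair $(\alpha,\alpha')$ contributes $|\sqrt q\,x-\sqrt p\,y_{\alpha\alpha'}|^2+|\sqrt p\,x-\sqrt q\,y_{\alpha\alpha'}|^2$ to (4.4). Entrywise minimisation yields $\min_yE_k=F_k(\sigma)$, so it suffices to prove (4.3).

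The relation $[a_k,a_k^\dagger]=1$ gives
$$\sum_{\alpha,\alpha'}(p-q)|x|^2=1,\tag{4.5}$$
whence $F_k>0$. By (4.2), $F_k$ is continuous on the compact set of states supported in the range of $\Pi_m$. Fix $\delta>0$, and let $\sigma$ minimise
$$\mathcal J:=(1+\delta)\mathbf H-\sum_ks_-(F_k)$$
on this set. We will show that $F_k(\sigma)\ge1$ for all $k$. Then $\min\mathcal J\ge0$, and (4.3) follows as $\delta\to0$.

Assume that $F:=F_k(\sigma)<1$ for some $k$. Write $a:=a_k$ and $\sigma=MM^\dagger$ with $M$ injective. For small $t>0$, put
$$K_z:=I+tza-\tfrac12t^2a^\dagger a,\qquad M_z:=K_zM,\qquad z\in\{1,i,-1,-i\},$$
and let $\mathbf M$ denote the average over $z$. The operators $K_z$ preserve the ranges of $\Pi_m$ and $\Pi_{m+1}$. On the latter,
$$K_z^\dagger K_z=I+t(za+\bar za^\dagger)+O(t^3),\qquad\mathbf MK_z^\dagger K_z=I+O(t^4).\tag{4.6}$$
The states $\sigma_z:=M_zM_z^\dagger/\|M_z\|^2$ are therefore admissible, and the weights $\pi_z:=\|M_z\|^2/4$ sum to $1+O(t^4)$.

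We first estimate the entropy. We have $\sum_z\pi_z\mathbf H(\sigma_z)=\mathbf M\big(\operatorname{Tr}\eta(M_z^\dagger M_z)-\eta(\|M_z\|^2)\big)$. Expansion at the positive definite matrix $M^\dagger M$, using (4.6), gives
$$\sum_z\pi_z\mathbf H(\sigma_z)=\mathbf H(\sigma)-t^2\Big(\sum_{pq>0}pq\,D(p,q)|x|^2-|\operatorname{Tr}\sigma a|^2\Big)+O(t^3).$$
The terms with $\alpha=\alpha'$ sum to at least $|\operatorname{Tr}\sigma a|^2$.

For $p\ne q$, put $\tau:=|p-q|/(p+q)$ and $\mu:=|p-q||x|^2$. The corresponding term equals $\mu h(\tau)/2$, an expression which vanishes when $pq=0$. Now $\sum\mu\tau=F$, and $\bar\mu:=\sum\mu\ge1$ by (4.5). Jensen's inequality gives $\sum\mu h(\tau)\ge\bar\mu h_-(F/\bar\mu)\ge h_-(F)$. Hence
$$\sum_z\pi_z\mathbf H(\sigma_z)\le\mathbf H(\sigma)-\tfrac12t^2h_-(F)+O(t^3).\tag{4.7}$$

We next estimate the Fisher information. Let $y$ minimise (4.4), and put $A:=aM-My$ and $B:=a^\dagger M-My^\dagger$. Direct calculation gives
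$$\langle M,B\rangle=\overline{\langle M,A\rangle},\qquad\langle a^\dagger M,B\rangle=1+\overline{\langle aM,A\rangle}.$$
Optimality under scalar shifts and real scalings of $y$ yields
$$\langle M,A\rangle=0,\qquad F=\operatorname{Re}\big(\langle aM,A\rangle+\langle a^\dagger M,B\rangle\big)=1+2\operatorname{Re}\langle aM,A\rangle.\tag{4.8}$$
With the same $y$, the residuals for $M_z$ are
$$A_z=K_zA-\tfrac12t^2aM,\qquad B_z=K_zB-tzM+\tfrac12t^2a^\dagger M.$$
By (4.6), up to $O(t^3)$,
$$\mathbf M\|A_z\|^2=\|A\|^2-t^2\operatorname{Re}\langle aM,A\rangle,\qquad\mathbf M\|B_z\|^2=\|B\|^2+t^2\big(1-\operatorname{Re}\langle a^\dagger M,B\rangle\big).$$
Their sum is $F+t^2(1-F)+O(t^3)$.

The best $z$-dependent scalar shift of $y$ lowers the error by $2|\langle M_z,A_z\rangle|^2/\|M_z\|^2$, where
$$\langle M_z,A_z\rangle=t\big(z\langle M,aA\rangle+\bar z\langle aM,A\rangle\big)+O(t^2).$$
By (4.8), the average reduction is at least $t^2(1-F)^2/2+O(t^3)$. Therefore,
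$$\sum_z\pi_zF_k(\sigma_z)\le F+\tfrac12t^2(1-F^2)+O(t^3).\tag{4.9}$$
For $l\ne k$, the operator $K_z$ commutes with $a_l$ and $a_l^\dagger$. Keeping the optimal estimator gives $\sum_z\pi_zF_l(\sigma_z)\le F_l(\sigma)+O(t^4)$.

Finally, $s_-$ is convex, nonincreasing and locally Lipschitz, and $-(1-F^2)s_-'(F)=h_-(F)>0$. Jensen's inequality, together with (4.7) and (4.9), gives
$$\sum_z\pi_z\mathcal J(\sigma_z)\le\mathcal J(\sigma)-\tfrac12\delta t^2h_-(F)+O(t^3).$$
For small $t$, this contradicts the minimality of $\sigma$. ∎

A product of thermal states has $F_k=\tau_k$ and entropy $\sum_kg(\tau_k)$. By (3.3), the bound (4.3) is therefore sharp within $0.079$ nats per mode. For estimators which are linear in canonical variables, $s_-$ can be replaced with $s$.

**Lemma 4.2.** *Suppose a unit vector $\psi\in\mathfrak F_N\otimes\mathfrak F_N$ has a finite mean number of quanta, and the $y_j$ are real linear combinations of the canonical variables of the second factor. Then $\mathbf H(\psi)\ge\sum_ks(E_k)$.*

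*Proof.* Fix weights $w_k>0$, with the modes relabelled so that $w_1\ge\dots\ge w_N$. We claim that
$$\mathbf H(\psi)+\sum_kw_kE_k\ge\sum_k\varphi(w_k).\tag{4.10}$$
It suffices to consider zero-mean Gaussian vectors. Indeed, add $\delta$ times the sum of squares of all canonical variables to the quadratic penalty, apply Theorem A.1, and let $\delta\to0$.

By [21], symplectic changes of variables in the two factors turn such a vector into a product of two-mode squeezed vacua. Let their marginals be thermal with parameters $\tau_1\le\dots\le\tau_N$, so that $\mathbf H(\psi)=\sum_kg(\tau_k)$. In the $k$th pair, each canonical variable has variance $1/(2\tau_k)$ and correlation coefficient $\pm\sqrt{1-\tau_k^2}$ with its partner. The least error covariance matrix of linear estimation thus has symplectic eigenvalues $\tau_k/2$.

For a positive definite matrix, the trace over any $l$ canonical pairs is at least twice the sum of its $l$ smallest symplectic eigenvalues [22]. Hence $\sum_{k\le l}E_k\ge\sum_{k\le l}\tau_k$ for every $l$. Summation by parts gives $\sum_kw_kE_k\ge\sum_kw_k\tau_k$, and (4.10) follows from $g\ge s$.

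Since $s$ is convex and nonincreasing, $s(E)=\sup_{w>0}(\varphi(w)-wE)$. Optimising the weights completes the proof. ∎

## 5. Lower Bounds for Finite-Level Approximations

The above inequalities apply once the process is replaced with an entangled copy of itself. The uncertainty in the mean allows this to be done at a negligible cost.

**Theorem 5.1.** *Suppose $X$ and $\rho$ satisfy the conditions of Section 2. Then, for any $d\ge1$,*
$$\varepsilon_d(T)\ge\Delta_T^-(\ln d)\ge\frac{\Delta_T(\ln d)}{1.09},\qquad\varepsilon_d^{\rm c}(T)\ge\Delta_T(\ln d).\tag{5.1}$$

*Proof.* Consider a $d$-level approximation with $\varepsilon(Y)<\infty$. Fix the first $N$ QKL modes and put $y_j:=Y(e_j)/\sqrt{2\omega_k}$ for $j\in\{2k-1,2k\}$. Let $\sigma$ be the mixture of the states $\rho_f$ which displace $(\zeta_1,\dots,\zeta_{2N})$ by a centred normal vector with covariance $vI_{2N}$.

The variables $\zeta_j$ and $y_j$ have finite second moments in $\sigma$ and $V\sigma V^\dagger$, respectively. On such states the terms of (2.5) are affine, as is seen by spectral truncation. Hence
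$$\sum_{k\le N}2\omega_k\sum_{j=2k-1}^{2k}\|(y_jV-V\zeta_j)\sqrt\sigma\|_{\rm HS}^2\le\varepsilon(Y).$$

The state $\sigma':=e^{it\zeta_j}\sigma e^{-it\zeta_j}$ is the same mixture with the normal density translated by a distance $|t|$. The function $(A,B)\mapsto\operatorname{Tr}\sqrt A\sqrt B$ is homogeneous and jointly concave [23]. Thus $\operatorname{Tr}\sqrt\sigma\sqrt{\sigma'}$ is at least the integral of the geometric mean of the two densities, which is $e^{-t^2/(8v)}$. It follows that $\|\sqrt{\sigma'}-\sqrt\sigma\|_{\rm HS}^2\le t^2/(4v)$, and therefore
$$\|[\zeta_j,\sqrt\sigma]\|_{\rm HS}\le\frac1{2\sqrt v}.$$

Regard $\psi:=V\sqrt\sigma$ as a unit vector in $\mathfrak K\otimes\overline{\mathfrak H}$. Right multiplications by the $\zeta_j$ commute with $\mathcal Y$. They satisfy the standard CCRs after reversing the signs of the even-numbered ones, and we reverse the signs of the corresponding $y_j$ as well. By the Stone-von Neumann theorem, they act on a tensor factor $\mathfrak F_N$ of $\overline{\mathfrak H}$. The errors (4.1) for these variables satisfy
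$$2\sum_{k\le N}\omega_kE_k\le\varepsilon(Y)+o(1),\qquad v\to\infty.\tag{5.2}$$

Replace $\psi$ with $\Pi_m\psi/\|\Pi_m\psi\|$. Since the second moments are finite, this changes the $E_k$ arbitrarily little for large $m$. Write $\mathcal C=C(Z)$ for a compact space $Z$. By complete positivity, the encoder and the vector $\sqrt\sigma$ define, after normalisation, a state on $C(Z)\otimes\mathbb C^{d\times d}\otimes\mathcal B(\Pi_m\mathfrak F_N)$. It is given by a probability measure $\pi$ on $Z$ and density matrices $\varrho_z$ on $\mathbb C^d\otimes\Pi_m\mathfrak F_N$. By (2.4),
$$\langle\psi,(B\otimes A)\psi\rangle=\int_Z\operatorname{Tr}\big(\varrho_z(\mathcal D_z(B)\otimes A)\big)\,\pi(dz),\tag{5.3}$$
where $\mathcal D_z$ is $\mathcal D$ followed by evaluation at $z$.

For an arbitrary approximation, replace the $y_j$ with bounded spectral truncations, again with an arbitrarily small change in the $E_k$. By Kadison's inequality $\mathcal D_z(y_j^2)\ge\mathcal D_z(y_j)^2$, each $E_k$ is at least the average error of the matrix estimators $\mathcal D_z(y_j)$ in the states $\varrho_z$. Every eigenvector of $\varrho_z$ has reduced entropy at most $\ln d$. Theorem 4.1 and Jensen's in equality give
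$$\sum_{k\le N}s_-(E_k)\le\ln d.\tag{5.4}$$

For a canonical approximation, instead add to the $y_j$ a small multiple of the canonical variables of $N$ auxiliary modes in the vacuum state. The commutator matrix becomes nonsingular for all but finitely many values of the multiple. Relation (5.3) persists if the decoder first takes the vacuum expectation. The $y_j$ are now linear combinations of the canonical variables of a second copy of $\mathfrak F_N$.

Truncate the number of quanta in that copy too. By (5.3) and the Kraus representation of $\mathcal D_z$ on the resulting matrix algebra, the truncated state of the two copies is a mixture of vectors of Schmidt rank at most $d$. Lemma 4.2 and Jensen's inequality give (5.4) with $s$ in place of $s_-$.

In either case, take $\tau_k:=\min(E_k,1)$ for $k\le N$ and $\tau_k:=1$ otherwise. This sequence is admissible in the respective allocation problem. By (5.2), its cost can be made at most $\varepsilon(Y)+2\sum_{k>N}\omega_k$ plus an arbitrarily small amount. Letting $N$ exhaust the modes proves (5.1). ∎

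Neither the nominal state nor the real covariance kernel enters (5.1). For $d=1$, both allocation problems give $\operatorname{Tr}|\mathcal L|$, which is the Arthurs-Kelly limit [19] summed over the QKL modes.

## 6. Approximation Using a Truncated QKL Expansion

We now show that the allocation (3.4) can be implemented with a memory overhead of lower order.

**Theorem 6.1.** *Suppose the conditions of Section 2 hold, $R\ge0$, $\ell\ge2$, and*
$$\ln d\ge R+1+\ell\big(1+\sqrt{2R+2}\big).$$
*Then there is a canonical $d$-level approximation whose error is the same in all states satisfying (2.2), with*
$$\varepsilon(Y)\le(1+4/\ell)\,\Delta_T(R).$$
*Its commutator operator is obtained from $\mathcal L$ by retaining finitely many leading QKL modes and reducing their eigenfrequencies.*

*Proof.* Take the sequence from Lemma 3.2 and decrease its exceptional entry, if any, to $\tau_*$. Then $\tau_k\le\tau_*$ for $k\le N$, and $\tau_k=1$ for $k>N$. By (3.1),
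$$R':=\sum_kg(\tau_k)\le R+1,\qquad N\le2R'.$$
Put $\lambda_k:=\sqrt{1-\tau_k^2}$. On an auxiliary Fock space $\mathfrak F$ with one canonical pair $(\zeta'_{2k-1},\zeta'_{2k})$ for each eigenfrequency, consider the field operators
$$W(f):=\sum_k\sqrt{2\omega_k}\sum_{j=2k-1}^{2k}\langle e_j,f\rangle\zeta_j'.$$
Let $W_\lambda(f)$ be the same sum with its $k$th term multiplied by $\lambda_k$.

Let $M$ be an operator on $\mathfrak F$ of rank at most $d$ and unit Hilbert-Schmidt norm, to be chosen below. On $\mathfrak K:=\mathfrak H\otimes{\rm HS}(\mathfrak F)$, define
$$Vu:=u\otimes M,\qquad Y(f):=\big(X(f)-W^{\rm right}(f)\big)+W_\lambda^{\rm left}(f).$$
The superscripts indicate right and left multiplication, and the sums are replaced with their closures.

Right multiplication reverses the commutator, so the bracketed variables generate a commutative von Neumann algebra $\mathcal C$. Hence $Y$ is canonical, with eigenfrequencies $\lambda_k^2\omega_k$ for $k\le N$. Let $\Pi$ be left multiplication by a projection of rank $d$ whose range contains that of $M$. Since $\Pi V=V$, the factorisation (2.4) holds with $\mathcal D(B):=\Pi B\Pi$ and $\mathcal E(C):=V^\dagger CV$.

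Furthermore,
$$(Y(f)V-VX(f))u=u\otimes(W_\lambda(f)M-MW(f)).$$
The error is therefore independent of the state and equals $2\sum_k\omega_kE_k$, where
$$E_k=\sum_{j=2k-1}^{2k}\|\lambda_k\zeta_j'M-M\zeta_j'\|_{\rm HS}^2.$$

To choose $M$, write $\tau_k=\tanh(\beta_k/2)$ for $k\le N$. Let $p$ be the product of geometric distributions on $\mathbb Z_+^N$ with ratios $e^{-\beta_k}$, and let $\mathbf M$ be its expectation. The variable $-\ln p(x)$ has mean $R'$ and variance $\sum_{k\le N}\beta_k^2/(4\sinh^2(\beta_k/2))\le N$.

Let $\chi(x)$ equal $1$ when $-\ln p(x)\le R'+\ell\sqrt N$, and let it decrease linearly to $0$ as $-\ln p(x)$ increases by a further $\ell$. Its support has at most $e^{R'+\ell\sqrt N+\ell}\le d$ points. Chebyshev's inequality gives
$$\mathbf M\chi^2\ge1-\ell^{-2},\qquad\operatorname{Var}(\chi^2)\le\ell^{-2}.$$
Take $M$ diagonal in the number basis, with entries $\chi(x)\sqrt{p(x)/\mathbf M\chi^2}$ and with the modes $k>N$ in the vacuum. Then $E_k=1$ for $k>N$.

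For $k\le N$, let $\chi'$ be the value of $\chi$ after increasing $x_k$ by one. Expanding $E_k$ and using $2\chi\chi'=\chi^2+\chi'^2-(\chi-\chi')^2$ gives
$$E_k\,\mathbf M\chi^2=\mathbf M(\chi^2U_k)+2\lambda_ke^{-\beta_k/2}\,\mathbf M\big((x_k+1)(\chi-\chi')^2\big),$$
where
$$U_k:=(1+\lambda_k^2)(2x_k+1)-2\lambda_k\big((x_k+1)e^{-\beta_k/2}+x_ke^{\beta_k/2}\big)=\tau_k-2\tau_k^2(x_k-\mathbf Mx_k).$$
The variance of $U_k$ is $\tau_k^2\lambda_k^2$, so $\mathbf M(\chi^2U_k)\le\tau_k\mathbf M\chi^2+\tau_k/\ell$. Since $|\chi-\chi'|\le\beta_k/\ell$, the second term is at most $\lambda_k^2\beta_k^2/(\tau_k\ell^2)\le4\tau_k/\ell^2$. Consequently,
$$E_k\le\tau_k\Big(1+\frac{\ell+4}{\ell^2-1}\Big)\le\tau_k\Big(1+\frac4\ell\Big).$$
Summation over $k$ completes the proof. ∎

The choice $\ell=R^{1/4}$ gives the third statement in the Introduction.

## 7. Infinite-Horizon Error Rate in the Stationary Case

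Suppose $X$ has zero mean in the state $\rho$, and
$$\mathbf E(X(s)X(t)^{\rm T})=P(s-t)+i\Lambda(s-t).\tag{7.1}$$
Let $\Phi$ and $\Psi$ be the Fourier transforms of $P$ and $\Lambda$. The growth rate of the quadratic-exponential functional in [1] involves both of them, whereas the optimal error rate involves only $\Psi$.

**Theorem 7.1.** *Suppose the conditions of Section 2 hold for all large $T$, and the kernels in (7.1) are continuous and absolutely integrable. Let $T^{-1}\ln d_T\to r\in(0,\infty)$ as $T\to\infty$. Then*
$$\lim_{T\to\infty}\frac{\varepsilon_{d_T}^{\rm c}(T)}T=\sup_{\theta>0}\frac{\Gamma(\theta)-r}\theta,\qquad\Gamma(\theta):=\frac1{4\pi}\int_{\mathbb R}\operatorname{Tr}\varphi(2\theta|\Psi(\lambda)|)\,d\lambda.\tag{7.2}$$
*The lower limit of $\varepsilon_{d_T}(T)/T$ is at least this value divided by $1.09$.*

*Proof.* Let $\mathcal P$ be the integral operator with kernel $P$ on $[0,T]$. Positivity of the covariance gives $\pm i\mathcal L\le\mathcal P$ and $\pm i\Psi\le\Phi$. Also, $\int\operatorname{Tr}\Phi=2\pi\operatorname{Tr}P(0)$, so $\Psi$ is integrable.

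For continuous $u$ vanishing near zero, Szegő's theorem states that
$$\frac1T\operatorname{Tr}u(i\mathcal L)\to\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}u(i\Psi(\lambda))\,d\lambda,$$
and similarly for $\mathcal P$ and $\Phi$. This version follows from the trace limits in [1, Sec. 8] by polynomial approximation of $u(x)/x^2$.

Apply it to $u(x):=\varphi(2\theta\max(|x|-\delta,0))$, which differs from $\varphi(2\theta|x|)$ by at most $2\theta\min(|x|,\delta)$. By the minimax principle,
$$\frac1T\operatorname{Tr}\min(|\mathcal L|,\delta)\le\frac2T\operatorname{Tr}\min(\mathcal P,\delta)\to\frac1\pi\int_{\mathbb R}\operatorname{Tr}\min(\Phi(\lambda),\delta)\,d\lambda.$$
The limit uses $\min(x,\delta)=x-\max(x-\delta,0)$ and vanishes as $\delta\to0$. Therefore, $G_T/T\to\Gamma$. By concavity, the convergence is locally uniform on $(0,\infty)$.

Now let $R_T/T\to r$. Since $G_T(\theta)\le\theta T\operatorname{Tr}P(0)$, sufficiently small $\theta$ contribute negative values to (3.6) for all large $T$. The contribution of $\theta\ge\theta_0$ is at most $G_T(\theta_0)/\theta_0$, and $\Gamma(\theta_0)/\theta_0\to0$ as $\theta_0\to\infty$. Hence $\Delta_T(R_T)/T$ converges to the supremum in (7.2).

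Theorem 5.1 gives the lower bounds. Theorem 6.1 with $R=\ln d_T-T^{4/5}$ and $\ell=T^{1/4}$ gives the matching upper bound. ∎

## 8. Application to Open Quantum Harmonic Oscillators

Consider the OQHO of [1, Sec. 10], driven by vacuum fields:
$$d\mathcal X=A\mathcal X\,dt+B\,dW,\qquad X=S\mathcal X,\qquad A\Theta+\Theta A^{\rm T}+\mho=0,\qquad\mho:=BJB^{\rm T}.$$
Here, $\Theta$ and $J$ are the CCR matrices of the system variables and the quantum Wiener process $W$, and $S$ is a real weighting matrix. The states $\rho_f$ correspond to displaced initial states and coherent input fields.

If $A$ is Hurwitz and the system is in its invariant state, Theorem 7.1 applies with $\Psi(\lambda)=S(i\lambda I-A)^{-1}\mho(-i\lambda I-A^{\rm T})^{-1}S^{\rm T}$, provided this function is not identically zero. The following finite-horizon result does not require stability.

**Theorem 8.1.** *Suppose the initial system variables have finite second moments, and $S\mho S^{\rm T}\ne0$. Fix $T>0$ and put*
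$$K:=T^2\big(\operatorname{Tr}|S\mho S^{\rm T}|^{1/2}\big)^2.$$
*Then*
$$\lim_{d\to\infty}\varepsilon_d^{\rm c}(T)\ln d=C_*K,\qquad C_*:=\frac1{2\pi^2}\Big(\int_0^1\sqrt{|s'(\tau)|}\,d\tau\Big)^2\approx0.2272,$$
*and*
$$0.22\,K\le\liminf_{d\to\infty}\varepsilon_d(T)\ln d\le\limsup_{d\to\infty}\varepsilon_d(T)\ln d\le C_*K.$$

*Proof.* Let $(\mathcal V_Af)(t):=\int_0^te^{(t-u)A}f(u)\,du$. Solving the system equation shows that $\mathcal L$ differs from $S\mathcal V_A\mho\mathcal V_A^*S^{\rm T}$ by an operator of finite rank.

The scalar Volterra operator $\mathcal V$ has singular values $T/(\pi(k-1/2))$, and $\mathcal V_A=\mathcal V+A\mathcal V\mathcal V_A$. Hence $\mathcal L-(S\mho S^{\rm T})\otimes\mathcal V\mathcal V^*$ has singular values $O(k^{-3})$. By Ky Fan's theorem [24], a perturbation with singular values $o(k^{-2})$ preserves asymptotics of order $k^{-2}$. Each $\omega_k$ occurs twice among the singular values of $\mathcal L$, so counting them gives
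$$k^2\omega_k\to c:=\frac K{4\pi^2}.$$

Put $\kappa:=\int_0^1\sqrt{|s'|}$. By (3.5) and Fubini's theorem, $\int_0^\infty\varphi(x^{-2})\,dx=2\kappa$. Dominated convergence then gives
$$\frac{G_T(\theta)}{\sqrt\theta}=\int_0^\infty\varphi\big(2\theta\omega_{\lceil x\sqrt\theta\rceil}\big)\,dx\to2\kappa\sqrt{2c},\qquad\theta\to\infty.$$
The same domination shows that this ratio is bounded for all $\theta>0$. Substituting $\theta=R^2u$ into (3.6), we obtain
$$R\Delta_T(R)\to\sup_{u>0}\frac{2\kappa\sqrt{2cu}-1}u=2\kappa^2c=C_*K.$$
Theorems 5.1 and 6.1, with $R=\ln d-(\ln d)^{4/5}$ and $\ell=(\ln d)^{1/4}$ in the latter, prove the first limit and the upper bound.

For $\Delta_T^-$, the same calculation applies with
$$\kappa_-:=\int_0^1\sqrt{\gamma_-}\ge\int_0^{2/3}\frac{1+\tau^2/6}{\sqrt\tau}\,d\tau+\int_{2/3}^1\sqrt{\frac3{1+\tau}}\,d\tau>2.084.$$
Since $2.084^2/(2\pi^2)>0.22$, Theorem 5.1 gives the remaining bound. ∎

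For comparison, the least mean square error of a $d$-point quantiser for the standard classical Wiener process is asymptotic to $2T^2/(\pi^2\ln d)$ [5]. In Theorem 8.1, the role of the diffusion matrix is played by $|S\mho S^{\rm T}|$, and the system Hamiltonian does not affect the leading term.

## 9. Conclusion

For quantum processes with CCRs, finite second moments and an uncertain mean, we have bounded the mean square error of every approximation which uses a $d$-level quantum memory and unlimited classical data. Among approximations with CCRs, a truncation of the QKL expansion attains the bound up to lower-order terms in the error and the number of qubits. This gives the commutator kernel eigenbasis an optimality property like that of the covariance eigenbasis for classical Gaussian processes.

Approximations without CCRs can lower the bound by at most a factor $1.09$. For the OQHOs of Theorem 8.1, their asymptotic advantage is below $4\%$. Whether they have any advantage remains open. It would be excluded if (4.3) held with $s$ in place of $s_-$.

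## Appendix A. Gaussian Minimisers for Entanglement Entropy with a Quadratic Penalty

The following statement belongs to the Gaussian optimality results discussed in the Introduction [10, 12, 13]. It is used only for the lower bound on $\varepsilon_d^{\rm c}$.

**Theorem A.1.** *Suppose $H$ is a positive definite real quadratic form in the canonical variables of $\mathfrak F_N\otimes\mathfrak F_N$. Then the minimum of $\mathbf H(\psi)+\langle\psi,H\psi\rangle$ over unit vectors with a finite mean number of quanta is achieved at a zero-mean Gaussian vector.*

*Proof.* A minimiser $\psi_0$ among zero-mean Gaussian vectors exists by compactness. After local symplectic changes of variables [21], it is annihilated by
$$c_k:=\mu_ka_k-\nu_kb_k^\dagger,\qquad c_{N+k}:=\mu_kb_k-\nu_ka_k^\dagger,\qquad\mu_k=\sqrt{1+\nu_k^2},\quad\nu_k\ge0,$$
where the $b_k$ are the annihilation operators of the second factor. Call $k$ active if $\nu_k>0$, and then put $\beta_k:=2\ln(\mu_k/\nu_k)$. Sums over active $k$ are denoted by $\sum'$.

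Let $K_0:=\sum'\beta_ka_k^\dagger a_k$. Along a smooth curve of Gaussian vectors through $\psi_0$, with parameter $t$, the inactive modes contain $O(t^2)$ quanta on average. Subadditivity of entropy and the Gibbs inequality give $\mathbf H\le\langle K_0\rangle+{\rm const}+o(t)$, with equality at $t=0$. Thus $\langle H+K_0\rangle$ is stationary at $\psi_0$, so $H+K_0$ has no terms $c_jc_l$ or $c_j^\dagger c_l^\dagger$:
$$H+K_0=\sum_{j,l}\mathsf h_{jl}c_j^\dagger c_l+{\rm const}.\tag{A.1}$$

Define $\mathsf m(z):=\frac z2\coth\frac z2$ and $\mathsf n(z):=\frac z2/\sinh\frac z2$. For $U,U'\in\mathbb C^{2N}$, put
$$\mathsf P(U):=U^*\mathsf hU-\sum\nolimits'\Big[\frac{\beta_k}2\big(|U_k|^2-|U_{N+k}|^2\big)+\mathsf m(\beta_k)\big(|U_k|^2+|U_{N+k}|^2\big)\Big],$$
$$\mathsf B(U,U'):=\sum\nolimits'\mathsf n(\beta_k)\big(U_kU'_{N+k}+U'_kU_{N+k}\big).$$
Since $a_k=\mu_kc_k+\nu_kc_{N+k}^\dagger$, the classical form of $H$ is $\mathsf P(U)-\operatorname{Re}\mathsf B(U,U)\ge0$. Changing the phase of $U$ and polarising gives
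$$2|\mathsf B(U,U')|\le\mathsf P(U)+\mathsf P(U').\tag{A.2}$$

Entropy is continuous under a bound on the mean number of quanta [25]. It therefore suffices to consider $\psi$ with finitely many $c$-quanta. In that finite-dimensional space, let $\psi$ evolve by
$$d\psi=\sum_jc_j\psi\,dw_j-\frac12\sum_jc_j^\dagger c_j\psi\,dt,$$
where the $w_j$ are independent complex Wiener processes with $|dw_j|^2=dt$ and $dw_j^2=0$. Let $\sigma$ be the unnormalised reduced state on the first factor. We will show that the mean of
$$\mathcal J(\psi):=\operatorname{Tr}\eta(\sigma)-\eta(\|\psi\|^2)+\langle\psi,H\psi\rangle$$
does not increase. This is the homogeneous extension of the functional in the theorem.

Complete the Schmidt bases of the current vector $\psi$ and index them by a common set, padding with zero vectors if necessary. Let $U_{\alpha\alpha'}\in\mathbb C^{2N}$ have entries $\langle\alpha,\alpha'|c_j\psi\rangle$. For fixed $k,\alpha,\alpha'$, suppress $k$ and write
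$$p:=p_\alpha,\qquad q:=p_{\alpha'},\qquad x:=\langle\alpha|a_k|\alpha'\rangle,\qquad y:=\overline{\langle\alpha|b_k|\alpha'\rangle},$$
$$u:=(U_{\alpha\alpha'})_k=\mu\sqrt q\,x-\nu\sqrt p\,y,\qquad v:=\overline{(U_{\alpha'\alpha})_{N+k}}=\mu\sqrt q\,y-\nu\sqrt p\,x.$$

The drift of $\sigma$ is given by the Lindblad generator with operators $\mu_ka_k$ and $\nu_ka_k^\dagger$, because the cross terms cancel under the partial trace. For $\eta_\delta(z):=\eta(z+\delta)-\eta(\delta)$, Ito's formula gives the drift of $\operatorname{Tr}\eta_\delta(\sigma)$ as $-\sum_{k,\alpha,\alpha'}D(p+\delta,q+\delta)Q$, where
$$\begin{aligned}Q&:=(p-q)(\mu^2q-\nu^2p)|x|^2+q|u|^2+p|v|^2\\&=(\mu^2+\nu^2)pq(|x|^2+|y|^2)-2\mu\nu(p+q)\sqrt{pq}\,\operatorname{Re}\bar xy.\end{aligned}$$
Since $D(p,q)\le1/\sqrt{pq}$, the terms are dominated by a constant times $(p+q)(|x|^2+|y|^2)$, whose sum is $O(\|\psi\|^2)$. We can thus let $\delta\to0$ in the integrated and averaged Ito formula. The terms with $pq=0$ vanish.

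The drift of $-\eta(\|\psi\|^2)$ is $I_0:=\sum_j|\langle\psi,c_j\psi\rangle|^2/\|\psi\|^2$. By (A.1), the drift of $\langle\psi,H\psi\rangle$ is
$$-\sum_{\alpha,\alpha'}U_{\alpha\alpha'}^*\mathsf hU_{\alpha\alpha'}+\sum\nolimits'\sum_{\alpha,\alpha'}\beta(\mu^2q-\nu^2p)|x|^2.$$
For active $k$, put $l:=\ln(p/q)$. The identity $(\mu^2q-\nu^2p)x=\mu\sqrt q\,u+\nu\sqrt p\,v$ yields
$$\begin{aligned}\beta(\mu^2q-\nu^2p)|x|^2-D(p,q)Q={}&\frac\beta2(|u|^2-|v|^2)+(\mathsf m(\beta-l)-\mathsf m(l))(|u|^2+|v|^2)\\&+2\mathsf n(\beta-l)\operatorname{Re}\bar uv.\end{aligned}$$
If exactly one of $p,q$ vanishes, this holds with the coefficients replaced by their limits as $l\to\pm\infty$. If both vanish, then $u=v=0$.

By (A.2),
$$\sum_{\alpha,\alpha'}\mathsf P(U_{\alpha\alpha'})\ge\sum_{\alpha,\alpha'}\frac{\operatorname{Re}\mathsf B(U_{\alpha\alpha'},U_{\alpha'\alpha})}{\cosh(l/2)}.$$
The drift of $\mathcal J$ is therefore at most $I_0+\sum_{k,\alpha,\alpha'}Z$. For inactive $k$, we have $Z=-pq\,D(p,q)(|x|^2+|y|^2)\le0$. For active $k$,
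$$Z=-\big(\mathsf m(\beta)+\mathsf m(l)-\mathsf m(\beta-l)\big)(|u|^2+|v|^2)+2\Big(\mathsf n(\beta-l)-\frac{\mathsf n(\beta)}{\cosh(l/2)}\Big)\operatorname{Re}\bar uv.$$
This is also nonpositive, because
$$\Big|\mathsf n(\beta-l)-\frac{\mathsf n(\beta)}{\cosh(l/2)}\Big|\le\mathsf m(\beta)+\mathsf m(l)-\mathsf m(\beta-l).\tag{A.3}$$

To verify (A.3) for $l\ge0$, note that its left-hand side is at most $1$. Its right-hand side is at least $1$, since $\mathsf m\ge1$ increases with the modulus of its argument. For $l<0$, put $A:=\beta/2$ and $B:=-l/2$. After multiplication by $\sinh(A+B)$, the inequality becomes
$$\tanh B\,|B\coth B-A\coth A|\le A\frac{\sinh B}{\sinh A}+B\frac{\sinh A}{\sinh B}.$$
The number $\max(A,B)$ lies between the two sides, because $z\coth z$ is $1$-Lipschitz and $\sinh z/z$ increases for $z>0$.

For $\alpha=\alpha'$, we have $Z=-|u|^2-|v|^2$ for every $k$. By the Cauchy-Schwarz inequality, these diagonal terms sum to at most $-I_0$. Hence the mean of $\mathcal J$ does not increase.

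Finally, the mean of $\|\psi\|^2$ remains $1$, and that of $\sum_j\|c_j\psi\|^2$ decays as $e^{-t}$. Under the probability weighted by $\|\psi\|^2$, the normalised vector thus converges in probability to $\psi_0$, up to a phase. By continuity on the finite-dimensional sphere, the mean of $\mathcal J$ tends to $\mathcal J(\psi_0)$. Its initial value is therefore at least $\mathcal J(\psi_0)$. ∎
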